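# How Many Seeds Must an Update Replace? Limits of Local Updating for Influence Maximization in Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updating methods for influence maximization repair a set of $k$ seeds after each change in the network, and they rely on few seeds needing replacement. We determine how much influence spread can be guaranteed with a constant number of replacements per update. Our algorithms are randomized, and their guarantees hold in expectation on update sequences fixed in advance.

Under the maximum influence arborescence (MIA) model, the answer depends on the pruning threshold $\theta$. We give a polynomial-time algorithm with ratio $\min\{\theta,1-1/e\}-\varepsilon$ that replaces $O(\varepsilon^{-2}\log(1/\varepsilon))$ seeds per edge or node update, on arbitrary graphs. This ratio is optimal up to $\varepsilon$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Any fixed ratio above $\theta$ forces $\Omega(k)$ amortized replacements, even with unlimited computation and knowledge of the future.

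Under the independent cascade and linear threshold models, the same algorithm has ratio $1-1/e-\varepsilon$. With unlimited computation, the thresholds for these two models are $1$ for edge updates and $3/4$ when nodes may also be inserted and deleted.

## 1 Introduction

Influence maximization [11] asks for $k$ seed nodes that activate as many nodes as possible in expectation. For evolving networks, Yalavarthi and Khan [15] proposed the N-Family method, which finds the region affected by an update and reselects the seeds inside it. They state a $(1-1/e)$ guarantee under the MIA model [3], and give heuristics for the independent cascade (IC) and linear threshold (LT) models. Their savings come from the empirical observation that an update usually displaces few seeds.

We ask whether this observation can be turned into a guarantee. The question also matters apart from running time, since every new seed is a user who has to be recruited.

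As an example, take the MIA model with $\theta=0.1$. Ten seeds each have an edge of probability $0.1$ to a node $w$, so they activate $w$ with probability $1-0.9^{10}\approx0.65$. Each also has an edge of probability $0.99$ to a node $u$, and another node $v$ has an edge of probability $0.11$ to $w$. Now insert the edge $uv$ with probability $0.99$. All ten maximum influence paths move to the common edge $vw$, and the activation probability of $w$ *falls* below $0.11$. Seeding $u$ or $v$ does not recover the loss.

This raises two questions.

- What ratio can be maintained if each update may replace only a constant number of seeds?
- Does the answer depend on the diffusion model?

**Our contributions.** Table 1 summarizes the answers. All guarantees are in expectation, for update sequences fixed in advance.

- Under MIA, any fixed ratio above $\theta$ requires $\Omega(k)$ amortized replacements per edge update (Theorem 1). At the default value $\theta=0.1$ of [15], no method with $o(k)$ replacements can guarantee a fixed ratio above $0.1$.
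- We give a polynomial-time algorithm with a constant number of replacements per edge or node update. Its ratio is $\min\{\theta,1-1/e\}-\varepsilon$ under MIA and $1-1/e-\varepsilon$ under IC and LT (Theorems 2 and 3). Under MIA with $\theta\le1/4$ and no node deletions, two replacements per update suffice.
- With unlimited computation, we find the exact thresholds for edge updates in all three models, and for general updates under IC and LT (Theorem 4).

**Table 1.** Supremum of the ratios achievable with a number of replacements independent of $k$. The upper bounds also hold for $o(k)$ replacements. The upper bound $1-1/e$ assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

| Model | Updates | Polynomial time | Unlimited time |
|---|---|---|---|
| MIA | edges | $\min\{\theta,1-1/e\}$ | $\theta$ |
| MIA | edges and nodes | $\min\{\theta,1-1/e\}$ | $\theta$, if $\theta\le1-1/e$ |
| IC | edges | $1-1/e$ | $1$ |
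| IC | edges and nodes | $1-1/e$ | $3/4$ |
| LT | edges | at least $1-1/e$ | $1$ |
| LT | edges and nodes | at least $1-1/e$ | $3/4$ |

These results concern the number of replacements. Our update time is a large polynomial, and we make no claim about practical speed.

## 2 Related Work

Kempe et al. [11] introduced the greedy approach for IC and LT, and Chen et al. [3] introduced MIA. Dynamic methods include seed interchange [14], sketch maintenance [12] and N-Family [15]. Peng [13] proved a fast amortized update time for growing networks and a conditional time lower bound for fully dynamic ones. None of these works combines its approximation guarantee with a constant bound on replacements.

The closest results concern *consistent submodular maximization*, in which the objective is fixed and the available elements change. For insertions only, Dütting et al. [5] proved that the threshold for coverage functions is $3/4$ with unlimited computation. Fu et al. [9] obtained $1-1/e-\varepsilon$ for coverage in polynomial time, with $O(1/\varepsilon)$ changes per insertion. With deletions, Dütting et al. [6] obtained $1/2-\varepsilon$ for monotone submodular functions, with $O(\varepsilon^{-2})$ changes. Buchbinder et al. [1] allow changing objectives, but bound the total number of changes relative to an offline solution.

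Graph updates fall outside the model of [5, 6, 9]. Deleting a node changes what the *other* nodes can reach, and under MIA even an edge insertion can destroy influence. Conversely, maximum coverage over a fixed, explicit universe is a special case of our problem. For that case with insertions and deletions, we raise the ratio of [6] from $1/2$ to the optimal $1-1/e$, using a factor $O(\log(1/\varepsilon))$ more changes.

We use several earlier ideas. Reserved slots for recent arrivals, random checkpoints, the minimax argument for $3/4$ and its tight example come from [5]. The exponential relaxation of coverage appears in [4]. Its gradient was used as a certificate against future insertions in [9], together with gradual replacement of independent samples. No-regret learning was applied to robust influence maximization in [2]. The new ingredients are the MIA lower bound, the matching use of $\theta$ in Lemma 2, and a second seed distribution that acts as a length function and protects paths against node deletions.

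## 3 Preliminaries

An influence graph $G=(V,E,P)$ is a directed graph with $n\ge1$ nodes and edge probabilities $P_{uv}\in(0,1]$. We put $P_{uv}=0$ for non-edges. The probability of a path is the product of its edge probabilities, and a single node is a path of probability $1$. For a vector $x$ indexed by $V$ and a set or path $A$, we write $x(A)$ for the sum of $x$ over the nodes of $A$ in $V$.

### 3.1 Influence Maximization in Static Graphs

Let $pp(S,w)$ be the probability that the seed set $S$ activates $w$. The spread is $\sigma(S)=\sum_w pp(S,w)$, and $\mathrm{OPT}(G)=\max_{|S|\le k}\sigma(S)$. Note that $\mathrm{OPT}(G)\ge1$.

**MIA model.** Fix $\theta\in(0,1)$. The in-tree $MIIA(w,\theta)$ is the union of the maximum-probability paths to $w$ that have probability at least $\theta$, with ties broken consistently. Each tree edge $uv$ is live independently with probability $P_{uv}$. The node $w$ is activated if some seed has a live tree path to it.

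**IC and LT models.** We use their live-edge forms [11]. Under IC, each edge $uv$ is live independently with probability $P_{uv}$. Under LT, we require $\sum_uP_{uv}\le1$, and each node $v$ independently selects at most one live in-edge, choosing $uv$ with probability $P_{uv}$. A node is activated if some seed has a live path to it. *For IC and LT, read $\theta=1$ in all formulas.*

In each model there is a random set $A_w$ such that
$$pp(S,w)=\Pr[S\cap A_w\ne\emptyset].\tag{1}$$
In particular, $\sigma$ is monotone and submodular.

**Definition 1 (World, open path).** Under IC and LT, a *world* $\omega$ is a random live-edge graph, and a path is *open* if all its edges are live. Under MIA, a world is a uniform number $\omega\in(0,1)$, and a path of $G$ is open if its probability is at least $\max\{\omega,\theta\}$.

Every suffix of an open path is open. Moreover,
$$\theta\,pp(S,w)\le\Pr_\omega[S\text{ has an open path to }w]\le pp(S,w).\tag{2}$$
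Under IC and LT these are equalities. Under MIA, all three terms vanish if $S$ misses $MIIA(w,\theta)$. Otherwise the middle term is the probability of the best tree path from $S$, which lies between $\theta$ and $pp(S,w)$.

**Maximum coverage.** Represent each element by $N$ nodes, and each set by a node with probability-one edges to the copies of its elements. Under IC and MIA, the spread of at most $k$ seeds is within $k$ of $N$ times the coverage of the chosen sets. By Feige's theorem [8], no randomized polynomial-time algorithm has a fixed ratio above $1-1/e$ in these two models, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 3.2 Influence Maximization in Dynamic Graphs

**Graph updates.** We allow three operations, which include the six of [15].

- An *edge update* changes the edges entering one node arbitrarily. That node is its *anchor*.
- A *node insertion* adds a node with arbitrary incident edges. The new node is its anchor.
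- A *node deletion* removes a node and its incident edges. It has no anchor.

All other probabilities stay unchanged. A node that is deleted and later reinserted counts as a new node.

**Problem 1.** An initial graph $G_0$ and a sequence of updates are fixed in advance. The updates are revealed one at a time and produce $G_1,G_2,\dots$. Maintain sets $S_t\subseteq V_t$ with $|S_t|\le k$. An algorithm has *ratio* $\rho$ if $\mathbb E\,\sigma_t(S_t)\ge\rho\,\mathrm{OPT}(G_t)$ for every $t\ge0$. It has *recourse* $c$ if $|S_t\setminus S_{t-1}|\le c$ for every $t\ge1$ and every outcome of its random choices.

## 4 Tight Solution: MIA Model

We first prove the limit $\theta$ (Section 4.1). We then identify the paths that survive updates (Section 4.2), compute a seed distribution that withstands many updates (Section 4.3), and turn it into an algorithm (Section 4.4). Lemmas 1–5 apply to all three models. Proofs are in the Appendix.

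### 4.1 The Limit of Local Updating

**Theorem 1.** *Consider MIA with $\theta\in(0,1)$. Let $0<\varepsilon<1-\theta$ and $k\ge\lceil\theta^{-1}\ln(8/\varepsilon)\rceil$. There is an acyclic graph and a periodic sequence of single-edge deletions and insertions on which every algorithm with ratio $\theta+\varepsilon$ adds at least*
$$\frac{\varepsilon k}{32\ln(8/\varepsilon)}$$
*seeds per update in expectation, averaged over each period. This holds even if the algorithm knows the sequence and has unlimited time.*

The construction uses many groups of candidates like the ten seeds of our example. All groups share one bottleneck, and the updates release them from it one at a time.

### 4.2 Finding Surviving Paths

**Definition 2 (Successor).** A pair $(G',R)$ is a *successor* of $G$ if $V'\setminus V\subseteq R\subseteq V'$, and $P'_{uv}=P_{uv}$ for all $u\in V\cap V'$ and $v\in V'\setminus R$. We write $D=V\setminus V'$ for the deleted nodes. Primes denote quantities in $G'$.

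Any sequence of updates produces a successor, provided that $R$ contains its surviving anchors.

**Lemma 1.** *Let $(G',R)$ be a successor of $G$. Their worlds $\omega,\omega'$ can be coupled so that:*

*(a) Every path that is open in $\omega'$ and avoids $R$ is a path of $G$ that is open in $\omega$.*

*(b) If a path from $v$ to $w$ is open in $\omega$ and avoids $D$, then $\{v\}\cup R$ has an open path to $w$ in $\omega'$.*

*Under MIA, the coupling is $\omega'=\omega$.*

Thus seeding the anchors preserves the best single path to a node, unless a deletion cuts it. Under MIA, it does not preserve the combined effect of several paths. The next lemma compares the two, and is the source of the ratio $\theta$.

**Lemma 2.** *Let $q_1,\dots,q_j\in[\theta,1]$ and $0\le\alpha\le\theta$. For $\omega$ uniform in $(0,1)$, let $\nu(\omega)=|\{i:q_i\ge\omega\}|$. Then*
$$\mathbb E_\omega\big[1-(1-\alpha)^{\nu(\omega)}\big]\ge\alpha\Big(1-\prod_i(1-q_i)\Big).$$

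### 4.3 Planning for Future Updates

Fix integers $a,b,W\ge1$ with $(a+b+1)W\le k$, and fix $\delta\in(0,1/2)$. Put
$$\gamma=\frac{aW}{k},\qquad\alpha=\min\{\theta,1-e^{-\gamma}\},\qquad\mu=e^{-b\delta},\qquad\rho=(1-2\delta)(1-\mu)\alpha .$$

**Definition 3 (Plan).** A *plan* for $G$ is a pair of nonnegative vectors $x,y$ with $x(V)=aW$ and $y(V)=W$. Let $X$ consist of $aW$ independent draws from $x/(aW)$, and let $Z$ consist of $bW$ further independent draws from $y/W$. For a successor $(G',R)$, put
$$S(x,y)=\big((X\cup Z)\cap V'\big)\cup R.$$

We also treat $y(\pi)$ as the length of a path $\pi$. A long path probably contains a node of $Z$. A short path is rarely cut, provided that $y$ anticipates the deletions.

**Definition 4 (Short family).** Given $y$ and $\omega$, a *short family* of $w$ is a set $B$, together with an open path $\pi_v$ from each $v\in B$ to $w$, such that:

- $y(\pi_v)\le2\delta$ for every $v\in B$;
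- $B$ contains every node that has an open path to $w$ of length at most $\delta$.

We compute one deterministically as follows. Give each node $u$ the integer length $\lfloor ny_u/\delta\rfloor$, and accept $v$ if it has an open path to $w$ of integer length at most $n$. Rounding loses less than one unit per node, so both conditions hold. The paths are found in polynomial time by searching over pairs (node, integer length used). We use Dijkstra's algorithm to maximize probability under MIA, and reachability under IC and LT.

**Without node deletions.** If no node is ever deleted, we instead set $b=\delta=\mu=0$ and $y=0$, so that $Z=\emptyset$ and $\rho=\alpha$. The short family then consists of all nodes with an open path to $w$. Lemmas 3–5 hold for this variant whenever $D=\emptyset$.

**Definition 5 (Gain and load).** Let $B$ be the short family of $w$, and let $s=x(B)$. Define vectors indexed by $V$:
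$$g^w=e^{-s}\,\mathbf 1_B,\qquad \ell^w=\frac{1-e^{-s}}{s}\sum_{v\in B}x_v\,\mathbf 1_{\pi_v},$$
with $\ell^w=0$ if $s=0$. The *gain* is $g=\sum_{w\in V}g^w$ and the *load* is $\ell=\sum_{w\in V}\ell^w$. Their entries lie in $[0,n]$.

**Lemma 3.** *For every plan $(x,y)$, every successor $(G',R)$ and every $O\subseteq V'$,*
$$\mathbb E\,\sigma'(S(x,y))\ge\rho\,\sigma'(O)+(1-2\delta)\,\mathbb E_\omega\langle g,\,x-\gamma\mathbf 1_{O\cap V}\rangle+\mathbb E_\omega\langle\ell,\,y-\mathbf 1_D\rangle .$$

This is our main inequality. The vectors $g$ and $\ell$ are computed from the present graph alone, and the unknown sets $O$ and $D$ enter the two error terms linearly. Online gradient ascent [16] therefore controls these terms for all futures at once.

**Algorithm 1: Plan$(G)$, with accuracy $\eta$**

1. Set $J=\lceil9k^2n^3/\eta^2\rceil$ and $\zeta=k/\sqrt{Jn^3}$. Let $(x^1,y^1)$ be any plan.
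2. For $j=1,\dots,J$, draw a fresh world and compute the gain $g^j$ and load $\ell^j$ of $(x^j,y^j)$. Let $(x^{j+1},y^{j+1})$ be the Euclidean projection of $(x^j+\zeta g^j,\ y^j+\zeta\ell^j)$ onto the set of plans.
3. Return $(x^j,y^j)$ for a uniformly random $j\le J$.

**Lemma 4.** *For every fixed successor $(G',R)$ with $|D|\le W$, the output of Plan$(G)$ satisfies $\mathbb E\,\sigma'(S(x,y))\ge(\rho-\eta)\,\mathrm{OPT}(G')$.*

### 4.4 Replacing the Seed Nodes

The seeds are kept in a first-in, first-out queue of $W$ batches.

**Algorithm 2: Seed replacement**

1. To form a *batch* for $G$, compute $(x,y)=$ Plan$(G)$. Draw $a$ nodes from $x/(aW)$ and $b$ nodes from $y/W$, all independently.
2. Initially, fill the queue with $W$ batches for $G_0$.
3. After update $t$, discard the oldest batch. Append a batch for $G_t$, and add to it the anchor of the update, if there is one.
4. Let $S_t$ be the set of nodes in the queue that belong to $V_t$.

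**Lemma 5.** *Algorithm 2 keeps at most $k$ seeds, has recourse $a+b+1$, and has ratio $\rho-\eta$.*

Intuitively, every plan represented in the queue is at most $W$ updates old, and a mixture of plans performs at least as well as their average. Choosing the parameters gives the following guarantee.

**Theorem 2.** *Under MIA, for every $\theta\in(0,1)$ and $\varepsilon\in(0,1/2)$, Problem 1 has a randomized algorithm with ratio $\min\{\theta,1-1/e\}-\varepsilon$ and update time polynomial in the graph size, $k$ and $1/\varepsilon$. Its recourse is*

*(a) $O(\varepsilon^{-2}\log(1/\varepsilon))$ for arbitrary updates;*

*(b) $O(1/\varepsilon)$ if no node is deleted;*

*(c) $2$ if no node is deleted and $\theta\le1/4$.*

Theorem 1 and the hardness of maximum coverage show that the constant $\min\{\theta,1-1/e\}$ cannot be improved in polynomial time with recourse $o(k)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. In particular, constant recourse can approach the static guarantee $1-1/e$ if and only if $\theta\ge1-1/e$.

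## 5 Extensions: IC and LT Models

### 5.1 Polynomial Time

Under IC and LT, open paths describe activation exactly, so the loss caused by $\theta$ disappears.

**Theorem 3.** *Under IC and LT, for every $\varepsilon\in(0,1/2)$, Problem 1 has a randomized algorithm with polynomial update time and ratio $1-1/e-\varepsilon$. Its recourse is $O(\varepsilon^{-2}\log(1/\varepsilon))$ for arbitrary updates, and $O(1/\varepsilon)$ if no node is deleted.*

### 5.2 Unlimited Computation

Without the computational barrier, edge updates and node updates have different thresholds.

**Theorem 4.** *Let $\varepsilon\in(0,1/4)$, and allow randomized algorithms for Problem 1 with no computational restriction.*

*(a) For edge updates only, recourse $O(\varepsilon^{-2})$ suffices for ratio $1-\varepsilon$ under IC and LT, and for ratio $\theta-\varepsilon$ under MIA.*

*(b) For arbitrary updates under IC and LT, recourse $O(\varepsilon^{-3}\log(1/\varepsilon))$ suffices for ratio $3/4-\varepsilon$.*

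*(c) If nodes may be inserted, ratio $3/4+\varepsilon$ requires recourse at least $2\varepsilon k-1$ under IC and LT.*

Part (c) is the example of [5], written as a graph. Part (b) shows that node deletions do not lower this threshold, although they cut the paths of other seeds.

## 6 Conclusions

The MIA threshold $\theta$ is usually chosen to balance accuracy against speed. We showed that it also limits the worst-case quality of any method that replaces few seeds per update, and that $\min\{\theta,1-1/e\}$ can be approached in polynomial time. The IC and LT models have no such dependence. Two questions remain open: the optimal dependence of the recourse on $\varepsilon$, and the unlimited-time threshold for MIA with node updates when $\theta>1-1/e$.

## Appendix

### A Proof of Theorem 1

Put
$$r=\lceil\theta^{-1}\ln(8/\varepsilon)\rceil,\quad q=\lfloor k/r\rfloor,\quad\lambda=\frac{\varepsilon}{8\ln(8/\varepsilon)},\quad M=\lceil2/\lambda\rceil,\quad\theta_1=\theta+\varepsilon/8 .$$
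Choose $p<1$ with $p^2\theta_1>\theta$.

**The graph.** There are $q$ blocks of $N$ *targets* each. There are $M$ disjoint groups of candidates $C_1,\dots,C_M$, and each $C_j$ consists of parts $C_{j,1},\dots,C_{j,q}$ of size $r$. There are also nodes $u_1,\dots,u_M$ and $v$. The edges are:

- from each node of $C_{j,i}$ to each target of block $i$, with probability $\theta$;
- from each node of $C_j$ to $u_j$, and from $u_j$ to $v$, with probability $p$;
- from $v$ to every target, with probability $\theta_1$.

Let $n_0$ be the number of non-targets, and choose $N$ so that $n_0+k\le\varepsilon qN/8$. One period deletes and then reinserts the edge $u_jv$, for $j=1,\dots,M$ in turn.

**Spread while $u_jv$ is absent.** Let $w$ be a target in block $i$. Every candidate outside $C_j$ has its best path to $w$ through $v$, because $p^2\theta_1>\theta$. So the children of $w$ in $MIIA(w,\theta)$ are $v$ and the nodes of $C_{j,i}$, and the latter are leaves. If $w\notin S$, a union bound over the last edge gives $pp(S,w)\le\theta_1+\theta|S\cap C_{j,i}|$. Non-targets and seeded targets contribute at most $n_0+k$. Hence
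$$\sigma(S)\le qN(\theta+\varepsilon/4)+N\theta\,|S\cap C_j|.$$
On the other hand, $|C_j|\le k$, so $\mathrm{OPT}\ge qN(1-(1-\theta)^r)\ge qN(1-\varepsilon/8)$.

We have $(\theta+\varepsilon)(1-\varepsilon/8)\ge\theta+7\varepsilon/8$. Therefore ratio $\theta+\varepsilon$ forces
$$\mathbb E|S\cap C_j|\ge\frac{\varepsilon q}{2\theta}\ge\frac{\varepsilon k}{4r\theta}\ge\lambda k,$$
where we used $q\ge k/(2r)$ and $r\theta\le2\ln(8/\varepsilon)$.

**Counting replacements.** The groups are disjoint, so in expectation at least $M\lambda k$ distinct nodes are seeds during a period. At most $k$ of them were seeds when it began. Its $2M$ updates therefore add at least $M\lambda k-k\ge M\lambda k/2$ seeds in expectation, which is $\lambda k/4$ per update. ∎

### B Proofs of Lemmas 1 and 2

**Lemma 1.** Call an edge $uv$ *intact* if $u\in V\cap V'$ and $v\in V'\setminus R$. Intact edges have the same probabilities in both graphs. Under MIA, take $\omega'=\omega$. Under IC, use the same coin for each intact edge. Under LT, let each $v\in V'\setminus R$ select an intact edge in $\omega'$ exactly when it selects that edge in $\omega$. In each case, a path of intact edges is open in one world if and only if it is open in the other.

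A path of $G'$ that avoids $R$ has only intact edges, which gives (a). For (b), take the suffix that starts at the last node of $R$ on the path, or the whole path if there is no such node. This suffix is open in $\omega$ and has only intact edges. ∎

**Lemma 2.** Sort so that $q_1\ge\dots\ge q_j$. Then $1-(1-\alpha)^{\nu(\omega)}=\sum_i\alpha(1-\alpha)^{i-1}\mathbf 1[q_i\ge\omega]$. Since $1-\alpha\ge1-q_l$ for every $l$, its expectation is
$$\alpha\sum_iq_i(1-\alpha)^{i-1}\ge\alpha\sum_iq_i\prod_{l<i}(1-q_l)=\alpha\Big(1-\prod_i(1-q_i)\Big).\qquad∎$$

### C Proof of Lemma 3

Couple the worlds by Lemma 1, independently of $X$ and $Z$. Below, $\mathbb E_\omega$ denotes expectation over the coupled pair. Write $S=S(x,y)$ and $Q=(Z\cap V')\cup R$.

Fix $w\in V\cup V'$. Let $B$ be its short family, $s=x(B)$ and $m=|O\cap B|$. If $w\notin V$, put $B=\emptyset$ and $g^w=\ell^w=0$. Define
$$\chi=\begin{cases}\mathbf 1[\omega\le pp'(Q,w)]&\text{under MIA},\\ \mathbf 1[Q\text{ has an open path to }w\text{ in }\omega']&\text{under IC and LT}.\end{cases}$$
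If $w\notin V'$, put $pp'(\cdot,w)=0$ and $\chi=0$.

**Step 1: Activation through surviving paths.** Let $B^\circ=\{v\in B:\pi_v\text{ avoids }D\}$ and $s^\circ=x(B^\circ)$. For fixed $X$ and $Z$,
$$pp'(S,w)\ge\Pr_\omega[\chi=1\text{ or }S\text{ has an open path to }w\text{ in }\omega'].$$
Under IC and LT, the first event implies the second. Under MIA, both events have the form $\{\omega\le\text{constant}\}$, so they are nested. Each has probability at most $pp'(S,w)$, by monotonicity and (2).

By Lemma 1(b), the second event occurs whenever $X$ meets $B^\circ$. For a fixed world, $X$ misses $B^\circ$ with probability $(1-s^\circ/(aW))^{aW}\le e^{-s^\circ}$. Thus
$$\mathbb E\,pp'(S,w)\ge\mathbb E_{Z,\omega}\big[\chi+(1-\chi)(1-e^{-s^\circ})\big].\tag{3}$$

**Step 2: Deletions.** We have $s-s^\circ\le\sum_{v\in B}x_v|\pi_v\cap D|$. For $s>0$, concavity gives
$$1-e^{-s^\circ}\ge\frac{s^\circ}{s}(1-e^{-s})\ge1-e^{-s}-\langle\ell^w,\mathbf 1_D\rangle,$$
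and the outer inequality is trivial for $s=0$. Let $F=1-(1-\chi)e^{-s}$. Every $\pi_v$ has length at most $2\delta$, so
$$\langle\ell^w,y\rangle\le2\delta(1-e^{-s})\le2\delta F.$$
Combining these bounds,
$$\chi+(1-\chi)(1-e^{-s^\circ})\ge F-\langle\ell^w,\mathbf 1_D\rangle\ge(1-2\delta)F+\langle\ell^w,y-\mathbf 1_D\rangle.\tag{4}$$

**Step 3: Linearization.** We claim that
$$F\ge1-e^{-\chi-\gamma m}+e^{-s}(s-\gamma m).$$
Put $z=s-\gamma m$. For $\chi=0$ the claim is $e^z\ge1+z$, and for $\chi=1$ it is $e^{z-1}\ge z$. Both hold for all real $z$. Since $e^{-1}\le e^{-\gamma}\le1-\alpha$, we obtain
$$F\ge1-(1-\alpha)^{\chi+m}+\langle g^w,x-\gamma\mathbf 1_{O\cap V}\rangle.\tag{5}$$

**Step 4: Comparison with $O$.** We show that
$$\mathbb E_{Z,\omega}\big[1-(1-\alpha)^{\chi+m}\big]\ge(1-\mu)\,\alpha\,pp'(O,w).\tag{6}$$
This is trivial for $w\notin V'$, so let $w\in V'$.

Call a path of $G'$ *near* if it avoids $R$ and has length at most $\delta$. Every other path $\pi$ of $G'$ meets $Q$ with probability at least $1-\mu$. Indeed, either it meets $R$, or it lies in $V\cap V'$ and has $y(\pi)>\delta$. In the second case, $Z$ misses it with probability $(1-y(\pi)/W)^{bW}\le e^{-b\delta}$. In the variant without deletions, the second case does not occur.

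*IC and LT.* Fix worlds in which $O$ has an open path $\pi$ to $w$ in $\omega'$. If $\pi$ is near, then $m\ge1$ by Lemma 1(a) and Definition 4. Otherwise $\chi=1$ with probability at least $1-\mu$ over $Z$. Since $1-(1-\alpha)^{\chi+m}\ge\alpha$ whenever $\chi+m\ge1$, inequality (6) follows.

*MIA.* Let $T$ be the tree $MIIA(w,\theta)$ in $G'$. Let $O_1$ be the set of nodes of $O$ in $T$ whose tree paths are near, and let $p_o\ge\theta$ be the probability of the tree path of $o\in O_1$.

Fix an outcome of the edges of $T$ in which some node of $O$ has a live tree path. That path meets $Q\cup O_1$ with probability at least $1-\mu$ over $Z$. Hence
$$\mathbb E_Z\,pp'(Q\cup O_1,w)\ge(1-\mu)\,pp'(O,w).\tag{7}$$

Now fix $Z$, and let $q_0=pp'(Q,w)$. Harris's inequality [10] states that decreasing events of independent variables are positively correlated. Apply it to the event that $Q$ does not activate $w$ and the events that the path of each $o\in O_1$ is not live. This gives
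$$pp'(Q\cup O_1,w)\le1-(1-q_0)\prod_{o\in O_1}(1-p_o).\tag{8}$$

Either $q_0=0$ or $q_0\ge\theta$. Apply Lemma 2 to the numbers $p_o$, together with $q_0$ if it is nonzero. If $o\in O_1$ and $p_o\ge\omega$, then its tree path is near and open, so $o\in B$ by Lemma 1(a). Thus $\nu(\omega)\le\chi+m$. Lemma 2 and (8) give
$$\mathbb E_\omega\big[1-(1-\alpha)^{\chi+m}\big]\ge\alpha\,pp'(Q\cup O_1,w).$$
Averaging over $Z$ and using (7) proves (6).

Finally, substitute (4), (5) and (6) into (3), and sum over $w$. ∎

### D Proofs of Lemmas 4 and 5

**Lemma 4.** Let $O$ be optimal in $G'$. Since $\gamma|O|\le aW$ and $|D|\le W$, there is a plan $(x^*,y^*)$ with $x^*\ge\gamma\mathbf 1_{O\cap V}$ and $y^*\ge\mathbf 1_D$.

The projection acts separately on $x$ and $y$ and does not increase distances. Therefore
$$\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2-2\zeta\langle g^j,x^*-x^j\rangle+\zeta^2n^3 .$$
Summing over $j$ and using $\|x^1-x^*\|^2\le2k^2$, we get
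$$\frac1J\sum_j\langle g^j,x^*-x^j\rangle\le\frac{k^2}{\zeta J}+\frac{\zeta n^3}{2}\le\frac\eta2 .$$
As $g^j\ge0$, the average of $\langle g^j,x^j-\gamma\mathbf 1_{O\cap V}\rangle$ is at least $-\eta/2$. By the same argument, so is the average of $\langle\ell^j,y^j-\mathbf 1_D\rangle$.

The world of round $j$ is independent of $(x^j,y^j)$, and $O$ and $D$ are fixed. We may therefore apply Lemma 3 conditionally on $(x^j,y^j)$, take expectations, and average over $j$. This gives $\mathbb E\,\sigma'(S(x,y))\ge\rho\,\mathrm{OPT}(G')-\eta$. The lemma follows because $\mathrm{OPT}(G')\ge1$. ∎

**Lemma 5.** Each batch has at most $a+b+1$ nodes, and deleted nodes never return. This gives the bounds on size and recourse.

Fix $t$, and let $R$ be the set of surviving anchors in the queue. For each of the $W$ batches, $(G_t,R)$ is a successor of the graph on which its plan $(x_i,y_i)$ was computed, with at most $W$ deleted nodes. This successor does not depend on the algorithm's random choices.

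Condition on the plans, and fix a value $A$ of the random set in (1) for a node of $G_t$. If $A$ meets $R$, then it meets $S_t$ and every $S(x_i,y_i)$. Otherwise, batch $i$ misses $A$ with probability
$$\beta_i=\Big(1-\frac{x_i(A)}{aW}\Big)^a\Big(1-\frac{y_i(A)}{W}\Big)^b .$$
So $S_t$ misses $A$ with probability $\prod_i\beta_i$, while $S(x_i,y_i)$ misses it with probability $\beta_i^W$. By the AM–GM inequality, $\prod_i\beta_i\le\frac1W\sum_i\beta_i^W$. Averaging over $A$ and the plans, and summing over nodes,
$$\mathbb E\,\sigma_t(S_t)\ge\frac1W\sum_i\mathbb E\,\sigma_t(S(x_i,y_i)).$$
Lemma 4 bounds each term. ∎

### E Proofs of Theorems 2 and 3

Let $\alpha^*=\min\{\theta,1-1/e\}$ and $\eta=\varepsilon/4$. For arbitrary updates, take $\delta=\varepsilon/8$ and $b=\lceil(8/\varepsilon)\ln(4/\varepsilon)\rceil$, so that $\mu\le\varepsilon/4$. Without node deletions, use the variant with $b=\delta=\mu=0$. In both cases, put $c=\lceil8(b+2)/\varepsilon\rceil$.

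If $k\le c$, rerun the static greedy algorithm [3, 11] after each update. It has ratio $1-1/e-\varepsilon$ and recourse at most $c$.

If $k>c$, put $W=\lceil k/c\rceil$ and $a=\lfloor k/W\rfloor-b-1$. Then $c/2\le k/W\le c$. It follows that $a\ge1$, that $(a+b+1)W\le k$, and that the recourse is at most $c$. Also,
$$\gamma\ge1-\frac{(b+2)W}{k}\ge1-\frac\varepsilon4 .$$
Concavity gives $1-e^{-\gamma}\ge\gamma(1-1/e)$, so $\alpha\ge\gamma\alpha^*$. By Lemma 5, the ratio is at least $(1-\varepsilon/4)^3\alpha^*-\varepsilon/4\ge\alpha^*-\varepsilon$.

For Theorem 2(c), the case $k=1$ is trivial. For $k\ge2$, use the variant without deletions, with $a=1$ and $W=\lfloor k/2\rfloor$. Then $\gamma\ge1/3$, so $1-e^{-\gamma}>1/4\ge\theta$ and $\rho=\theta$. The recourse is $2$.

Each update computes $Jn$ short families and $J$ projections, which takes polynomial time. Polynomially many bits of precision suffice. An entrywise error $\xi$ in $g^j$ and $\ell^j$ changes the inner products in Lemma 4 by $O(k\xi)$, and each random draw can be made with exponentially small total variation error. ∎

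### F Proof of Theorem 4

We prove (a) and (b) with loss $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. We use a standard sampling fact: for a nonnegative monotone submodular function, a uniformly random $i$-subset of a $j$-set keeps at least a fraction $i/j$ of its value in expectation [7, Lemma 2.2].

**Checkpoints, following [5].** Let $\Delta$ be an integer with $1/\varepsilon\le\Delta<k$. Suppose that every graph $G$ has a random set $A\subseteq V$ of size at most $k-\Delta$ such that
$$\mathbb E\,\sigma'\big((A\cap V')\cup R\big)\ge\rho_0\,\mathrm{OPT}(G')\tag{9}$$
whenever $G'$ results from at most $\Delta$ allowed updates with surviving anchors $R$.

Reserve $\Delta$ slots for the anchors of the last $\Delta$ updates, and fill the other slots with such a set for $G_0$. Every $\Delta$ updates, with a uniformly random offset, draw a new set for the current graph. Overwrite the old set evenly over $\lceil\varepsilon\Delta\rceil$ steps.

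A fixed time lies in an overwriting phase with probability at most $2\varepsilon$. Outside these phases, (9) applies. The ratio is thus $(1-2\varepsilon)\rho_0$, and the recourse is $O(k/(\varepsilon\Delta))$. If the value of $\Delta$ chosen below is less than $1/\varepsilon$, then $k$ is within the claimed recourse bound, and we recompute an optimal set after every update.

**(a)** Take $\Delta=\lfloor\varepsilon k\rfloor$. Let $f(S)$ be the expected number of nodes to which $S$ has an open path. This function is monotone and submodular, and $\theta\sigma\le f\le\sigma$ by (2). For edge updates, $(G,R)$ is also a successor of $G'$. Applying Lemma 1(b) in both directions gives $f(S\cup R)=f'(S\cup R)$ for every $S$.

Let $A$ maximize $f$ among sets of size at most $k-\Delta$, and let $O$ be optimal in $G'$. Since $|O\cup R|\le k+\Delta$,
$$\sigma'(A\cup R)\ge f'(A\cup R)\ge f(A)\ge\frac{k-\Delta}{k+\Delta}\,f(O\cup R)\ge(1-2\varepsilon)\,\theta\,\sigma'(O).$$
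This proves (9) with $\rho_0=(1-2\varepsilon)\theta$.

**(b)** Take $L=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$, $\Delta=\lfloor\varepsilon k/L\rfloor$ and $\rho_0=(1-2\varepsilon)(3/4-\varepsilon)$. A *scenario* is a successor $(G',R)$ produced by at most $\Delta$ updates, together with an optimal set $O$ of $G'$.

It suffices to prove (9) on average over an arbitrary finitely supported distribution of scenarios, with $A$ allowed to depend on that distribution. The minimax theorem then gives one distribution of $A$ for any finite set of scenarios. The distributions of $A$ form a compact simplex, and each scenario imposes a closed condition. Hence one distribution serves all scenarios.

Draw independent scenarios $\xi_0,\xi_1,\dots,\xi_L$, and put
$$A_0=(O(\xi_0)\cap V)\cup D(\xi_1)\cup\dots\cup D(\xi_L).$$
We evaluate $A_0$ in a further independent scenario $\xi$. Fix a node $w$ and a world $\omega$ of $G$. Give each scenario a world coupled to $\omega$ by Lemma 1, independently given $\omega$. In each scenario, choose by a fixed rule an open path from its optimal set to $w$, if one exists.

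Call this path *risky* if it meets the scenario's own set $R$, or if the deleted set of a fresh random scenario meets it with probability greater than $\varepsilon$. Otherwise call it *safe*. Let $p_1$ and $p_2$ be the probabilities that a scenario has a risky path and a safe path, respectively. The optimum of $\xi$ activates $w$ with probability $p_1+p_2\le1$.

The set $(A_0\cap V')\cup R$ activates $w$ in each of two disjoint events.

- The path of $\xi$ is risky and meets $R\cup D(\xi_1)\cup\dots\cup D(\xi_L)$. This has probability at least $(1-(1-\varepsilon)^L)p_1\ge(1-\varepsilon)p_1$.
- The scenario $\xi$ has no risky path, and the path of $\xi_0$ is safe and avoids $D(\xi)$. That path is open in $\omega$ by Lemma 1(a), so Lemma 1(b) activates $w$ in $\xi$. This event has probability at least $(1-p_1)p_2-\varepsilon p_2$.

Since $p_1p_2\le(p_1+p_2)/4$, the total is at least $(3/4-\varepsilon)(p_1+p_2)$. Average over $\omega$ and sum over $w$. Finally, $|A_0|\le(1+\varepsilon)k$, so subsampling it to at most $k-\Delta$ nodes keeps at least a fraction $1-2\varepsilon$ of the value. This proves the averaged form of (9).

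**(c)** Start with $2k$ disjoint stars, each with probability-one edges from its center to $N$ leaves. Insert a node with probability-one edges to a uniformly random set of $k$ centers. The graph is valid under both IC and LT, and its optimum is at least $(2k-1)N$.

Each center seeded before the insertion lies outside the random set with probability $1/2$. An algorithm with recourse $c$ therefore activates at most $3k/2+c$ centers in expectation. Its expected spread is at most $(3k/2+c)N+3k+1$, and this bound holds for some fixed choice of the $k$ centers. Letting $N\to\infty$, ratio $3/4+\varepsilon$ requires $3k/2+c\ge(3/4+\varepsilon)(2k-1)$. Hence $c\ge2\varepsilon k-1$. ∎
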